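\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\textnormal{cost}}
\newcommand{\OPT}{\textnormal{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Eig}{\textsc{EigenSample}}

\title{Eigenvector Sampling for Continuous and Incremental\\ $k$-Median and $k$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many metric spaces, a clustering algorithm can realistically pick its centers only among the input points, while the optimum may place them anywhere. The standard remedy multiplies the approximation ratio by $2$ for $k$-median and by $4$ for $k$-means. Approximation preserving coresets for general metrics pay the same price.

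We give a sampling rule that avoids this product. Like $k$-means++, it draws input points one at a time and never discards one. Each point is drawn from the Perron eigenvector of the matrix recording how much every point would save if another were opened. In every metric space and for every $k$, the first $k$ points have expected cost at most $8/3$ times the unrestricted optimum for $k$-median, and at most $9$ times for $k$-means. A polynomial-time implementation loses an additive $\eps$. The standard remedy gives about $3.47$ and more than $15.7$. With a prescribed set of facilities, a variant is $(1+2\sqrt2)$-competitive in expectation for incremental $k$-median, improving on $2e$. Finally, unless $\mathrm{NP}=\mathrm{RP}$, polynomial-time algorithms that output input points have ratios bounded away from $2$ and $4$.
\end{abstract}

\section{Introduction}

Center-based clustering is often applied to data whose ambient space is far too large to list. Examples are strings under edit distance, rankings, curves and high-dimensional vectors under the $\ell_\infty$ norm. Distances between input points are easy to evaluate in these spaces, but finding good centers outside the input can be very hard. It is therefore natural to select centers from the input and ask how they compare with the best centers anywhere.

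Formally, let $(X,d)$ be a possibly infinite metric space and let $P\subseteq X$ be a set of $n$ points with weights $w(p)>0$. For $S\subseteq X$ and $1\le k\le n$, define
\[
\cost(P,S)=\sum_{p\in P}w(p)\,d(p,S)^z,
\qquad
\OPT_k=\inf_{S\subseteq X,\ |S|\le k}\cost(P,S).
\]
The case $z=1$ is $k$-median and the case $z=2$ is $k$-means. The problem is called \emph{continuous} when centers range over all of $X$, and \emph{discrete} when they come from an explicit list.

Moving each center to its nearest input point increases the cost by a factor of at most $2^z$. An $\alpha$-approximation for the discrete problem thus gives a $2^z\alpha$-approximation for the continuous one. Prabhu, Schwiegelshohn and Shyam \cite{PSS26} use this step as the lifting procedure of their approximation preserving coresets for general metrics. They compress a $k$-means instance to $\tilde O(k\eps^{-2})$ input points, and lift an $\alpha$-approximation on the summary to a $(4+\eps)\alpha$-approximation. By enumerating all $k$-subsets of the summary, they find input points with ratio $4+\eps$ in time exponential in $k$.

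In polynomial time, the product $2^z\alpha$ is expensive. The general discrete problems are NP-hard to approximate below $1+2/e$ and $1+8/e$ \cite{JMS02}. No algorithm for them can therefore bring the product below $2+4/e\approx3.47$ for $k$-median or $4+32/e\approx15.77$ for $k$-means. In contrast, the known hardness factors for the continuous problems are $2$ and $4$ \cite{CKL21}. Chakrabarty, Negahbani and Sarkar \cite{CNS22} asked whether the multiplicative loss is inherent. We study this question in the form relevant to summaries.

\begin{tcolorbox}[colback=gray!10,colframe=gray!40,boxrule=0.5pt,arc=2pt]
\begin{quote}
Can a polynomial-time algorithm that \emph{sees only the input points} compete with the unrestricted optimum without paying the product $2^z\alpha$?
\end{quote}
\end{tcolorbox}

\subsection{Our Contributions}

We show that it can, using a single sampling rule that we call \Eig{} (Algorithm~\ref{alg:eig}). Let $v(p)$ be the current cost of a point $p$. The rule forms the matrix of savings
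\[
K(p,q)=w(p)\,\bigl(v(p)-d(p,q)^z\bigr)_+,
\]
where $x_+=\max\{x,0\}$, and draws the next center from a leading eigenvector of $K$.

\begin{theorem}\label{thm:main}
In any metric space, \Eig{} reads only the distances within $P$ and produces a random sequence $q_1,\dots,q_n\in P$. For every $k$, the set $S_k=\{q_1,\dots,q_k\}$ satisfies
\[
\E[\cost(P,S_k)]\le\tfrac83\,\OPT_k\quad\text{if }z=1,
\qquad
\E[\cost(P,S_k)]\le 9\,\OPT_k\quad\text{if }z=2.
\]
For rational weights and distances, the ratios $8/3+\eps$ and $9+\eps$ are attained in expected time polynomial in the input length and $\log(1/\eps)$.
\end{theorem}

To our knowledge, these are the best polynomial-time ratios for both continuous problems in general metrics. For $k$-median, the product bound cannot reach $8/3$ even with a discrete algorithm tailored to the case where the candidates are the input points. That case is NP-hard below $1+1/e$ \cite{GK99,AL24}, and $2+2/e>8/3$.

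The algorithm does not use $k$, so it also solves the \emph{incremental} problem, in which the solutions for different values of $k$ must be nested. This problem is usually posed with a prescribed set of facilities, and the method extends to that setting.

\begin{theorem}\label{thm:facilities}
Let $z=1$ and let $F\subseteq X$ be finite. A variant of \Eig{} produces random sets $S_1\subseteq\dots\subseteq S_n\subseteq F$ with $|S_k|\le k$ such that, for every $k$,
\[
\E[\cost(P,S_k)]\le(1+2\sqrt2)\min_{S\subseteq F,\ |S|\le k}\cost(P,S).
\]
For rational inputs, the ratio $1+2\sqrt2+\eps$ is attained in expected polynomial time.
\end{theorem}

Here $1+2\sqrt2<3.83$. The best previous randomized ratio that we know of is $2e\approx5.44$ with unbounded running time, and $2e\alpha$ when an $\alpha$-approximation is used as a subroutine \cite{CKNY08,LNRW10}.

For $k$-means, running \Eig{} on the coreset of \cite{PSS26} replaces their exponential enumeration with a polynomial-time step and gives ratio $9+\eps$ (Corollary~\ref{cor:coreset}). Our last result shows that some loss relative to their $4+\eps$ is necessary.

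\begin{theorem}\label{thm:hard}
There is a constant $c>0$ such that the following holds for $z\in\{1,2\}$ unless $\mathrm{NP}=\mathrm{RP}$. No randomized polynomial-time algorithm, given a finite metric $X$, a set $P\subseteq X$ and an integer $k$, always returns at most $k$ points \emph{of $P$} with expected cost at most $(2^z+c)\OPT_k$.
\end{theorem}

The best polynomial-time ratio for solutions made of input points therefore lies in $(2,8/3]$ for $k$-median and in $(4,9]$ for $k$-means, assuming $\mathrm{NP}\ne\mathrm{RP}$. We do not determine the exact values.

\subsection{Related Work}

Cohen-Addad, Karthik and Lee \cite{CKL21} proved that continuous $k$-median and $k$-means in $\ell_\infty$ are NP-hard to approximate below $2$ and $4$. Their bounds apply to arbitrary output centers, whereas Theorem~\ref{thm:hard} concerns input points. The closest algorithmic work is \cite{CNS22}. It uses round-or-cut to obtain ratio $32$ for continuous $k$-means, below the product bound of $36$ available at the time, and ratio $2.32$ for continuous facility location.

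The product bounds have since improved along with the discrete algorithms. For discrete $k$-median, ratio $2+\eps$ was obtained in \cite{CGLSS25}, and a recent preprint gives $1+2/e+\eps$ \cite{OAI26}. For discrete $k$-means, the ratios $3+2\sqrt2+\eps$ and $5+\eps$ appear in \cite{CCGGLW25} and \cite{BGHLWW26}. When $k$ is given and all candidate centers are listed, these algorithms have better ratios than ours.

Mettu and Plaxton \cite{MP03} gave the first constant ratio for incremental $k$-median. The later bounds of \cite{CKNY08,LNRW10} come from nesting solutions whose costs grow geometrically. Chrobak and Hurand \cite{CH11} improved the deterministic bound to $2+4\sqrt2$. As is standard for the randomized problem, we bound the expected cost separately for each $k$.

The model for our algorithm is $k$-means++ \cite{AV07}, whose ratio is $\Theta(\log k)$. It reaches a constant ratio when followed by local search \cite{LS19,CGPR20}. We take from its analysis the division of optimal clusters into covered and uncovered ones, and the observation that each uncovered cluster corresponds to a wasted center. Two other ideas guided the sampling rule. In Meyerson's facility location algorithm \cite{Mey01}, a point opens itself with probability proportional to what it pays. The analysis of the pivot algorithm for correlation clustering \cite{ACN08} exploits the symmetry between choosing a point and being captured by a neighbor.

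\subsection{Technical Overview}

Let $\lambda$ be the spectral radius of $K$, and let $y$ be a probability vector with $Ky=\lambda y$. If the next center is drawn from $y$, then row $p$ of this equation reads
\begin{equation}\label{eq:informal}
\text{expected saving of $p$}\;=\;\lambda\cdot\Pr[\text{$p$ is drawn}].
\end{equation}
Think of $\lambda$ as the current price of a center. Every point then pays for its own selection out of its own savings, in expectation. Since this holds point by point, it holds for every cluster of the unknown optimum. The price never increases, because the entries of $K$ only decrease.

\paragraph{Wasted centers pay for missed clusters.}
Call an optimal cluster $C$ \emph{covered} once one of its points has been drawn. Suppose for now that all points of $C$ lie at the same distance from its center. The first draw from $C$ brings its cost down to at most $2^z$ times its optimal cost. By \eqref{eq:informal}, each later draw from $C$ is matched in expectation by further savings inside $C$, equal to the price at that time.

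If $C$ is never covered, its cost exceeds $2^z$ times its optimal cost by at most the final price. Otherwise, the block of $K$ indexed by $C$ would have spectral radius above that price. After $k$ draws, there are as many wasted draws as uncovered clusters. The savings therefore cancel the excess, and the ratio is $2^z$.

\paragraph{Certificates.}
In general, the first draw from $C$ may be a point far from its center, and an eigenvector need not be close to uniform on $C$. However, \eqref{eq:informal} says that a far point is drawn more often than the near points only while its cost falls faster than theirs. The triangle inequality limits how long this can continue. We record this limit in a potential that is affine in the current costs. Its coefficients are described by a \emph{certificate}, which depends only on the geometry of $C$. Finding a good certificate reduces to an elementary inequality about the distances to the center.

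\subsection{Organization of the Paper}
Section~\ref{sec:alg} describes the algorithm and states the certificate theorem. Section~\ref{sec:median} treats $k$-median, including prescribed facilities. Section~\ref{sec:means} treats $k$-means and the application to coresets. Section~\ref{sec:lower} proves the lower bound. Appendix~\ref{app:proof} proves the certificate theorem and the running time claims.

\section{Eigenvector Sampling}\label{sec:alg}

We use three standard facts about a square matrix $K$ with nonnegative entries and its spectral radius $\rho(K)$; see \cite[Chapter 8]{HJ13}. Inequalities between vectors or matrices are entrywise.
\begin{itemize}
\item[(P1)] There is a probability vector $y$ with $Ky=\rho(K)y$.
\item[(P2)] If $0\le K'\le K$, then $\rho(K')\le\rho(K)$.
\item[(P3)] If $Ku\ge tu$ or $K^\top u\ge tu$ for some nonzero $u\ge0$, then $\rho(K)\ge t$.
\end{itemize}

To treat Theorems~\ref{thm:main} and~\ref{thm:facilities} together, we let a drawn point $q$ open a center $f(q)$. For Theorem~\ref{thm:main}, $f(q)=q$. For Theorem~\ref{thm:facilities}, $f(q)$ is a facility nearest to $q$. We write $c_q(p)=d(p,f(q))^z$.

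\begin{algorithm}[H]
\caption{\Eig$(P,w,z,f)$}\label{alg:eig}
\textbf{Input:} A weighted set $P$ of $n$ points, an exponent $z$, and a map $f:P\to X$.
\begin{algorithmic}[1]
\STATE Set every $v(p)$ to the common value $\max_{p',q\in P}c_q(p')$.
\FOR{$t=1$ to $n$}
\STATE Let $K(p,q)=w(p)\,(v(p)-c_q(p))_+$ for $p,q\in P$, and let $\lambda=\rho(K)$.
\STATE Find a probability vector $y$ with $Ky=\lambda y$, and draw $q_t$ from $y$.
\STATE Set $v(p)\leftarrow\min\{v(p),c_{q_t}(p)\}$ for all $p\in P$.
\ENDFOR
\end{algorithmic}
\textbf{Output:} The sets $S_k=\{f(q_1),\dots,f(q_k)\}$ for $k=1,\dots,n$.
\end{algorithm}

\paragraph{Remark.}
Any admissible $y$ may be used when there are several. If the term $c_q(p)$ is dropped from $K$, the eigenvector becomes proportional to $w(p)v(p)$. For $z=2$, this is the sampling distribution of $k$-means++.

\medskip
Call $v:P\to\R_{\ge0}$ \emph{regular} if $|v(p)^{1/z}-v(p')^{1/z}|\le d(p,p')$ for all $p,p'\in P$. Each $c_q$ is regular. So is the vector $v$ throughout the algorithm: it starts out constant and equals $d(\cdot,S_t)^z$ after $t\ge1$ steps. When a nonempty set $C\subseteq P$ is fixed, we denote weighted averages over it by
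\[
\av{g}=\frac1{w(C)}\sum_{p\in C}w(p)g(p).
\]

\begin{definition}[Certificate]\label{def:cert}
A \emph{certificate of value $A$} for $C$ consists of a number $\gamma\ge1$ and functions $x,\nu,h:C\to\R_{\ge0}$. We require that $\av{\nu}=1$, that $x$ and $\nu$ have disjoint supports, and that the following conditions hold.
\begin{enumerate}
\item (\textbf{Comparison}) For every regular $v$ and every $p\in C$ with $x(p)>0$,
\[
v(p)\le\gamma\av{\nu v}+h(p).
\]
\item (\textbf{Balance}) For every $q\in C$,
\[
\av{\hat c_q}-x(q)+\gamma\av{x}\nu(q)\le A,
\qquad\text{where}\quad
\hat c_q(p)=\begin{cases}c_q(p)&\text{if }x(p)=0,\\ \gamma\av{\nu c_q}+h(p)&\text{if }x(p)>0.\end{cases}
\]
\end{enumerate}
\end{definition}

Informally, $x(q)$ is the damage done when the far point $q$ is the first draw from $C$. The density $\nu$ spreads this damage over the near points.

\begin{theorem}[Certificate theorem]\label{thm:cert}
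Let $C_1,\dots,C_\ell$ be a partition of $P$ into $\ell\le k$ nonempty sets, and suppose that $C_i$ has a certificate of value $A_i$. Then Algorithm~\ref{alg:eig} satisfies
\[
\E[\cost(P,S_k)]\le\sum_{i=1}^{\ell}w(C_i)\,A_i.
\]
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Certificates are used only in the analysis, and the algorithm never computes them.

\section{Guarantees for \texorpdfstring{$k$}{k}-Median}\label{sec:median}

In this section $z=1$. Fix a nonempty $C\subseteq P$ and a center $o\in X$, and let $r(p)=d(p,o)$.

\begin{lemma}\label{lem:median}
Let $\kappa>0$ and suppose that $c_q(p)\le r(p)+\kappa\,r(q)$ for all $p,q\in C$. Then $C$ has a certificate with $\gamma=1$ and value
\[
(1+\kappa+g)\av{r},\qquad\text{where } g=\frac{2\sqrt\kappa}{2+\sqrt\kappa}.
\]
\end{lemma}

\begin{proof}
If $r$ is constant on $C$, take $x=h=0$ and $\nu=1$. Otherwise, scale distances so that $\av r=1$, and put
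\[
\delta=\av{(1-r)_+}=\av{(r-1)_+}>0,
\qquad
\theta(\tau)=\av{\one[r>\tau]}.
\]
We first build a certificate for each threshold $\tau\ge1$, and then choose the threshold.

\emph{The certificate.} Let
\[
\nu=\frac{(1-r)_+}{\delta},\qquad b=\av{\nu r}\in[0,1),\qquad x=\kappa\,(r-\tau)_+,\qquad h=r+b.
\]
The supports of $x$ and $\nu$ are disjoint. A regular $v$ satisfies $v(p)\le v(p')+r(p)+r(p')$. Averaging over $p'$ with density $\nu$ gives Comparison.

For Balance, note that $\av{\nu c_q}\le b+\kappa r(q)$. Hence $\hat c_q(p)\le r(p)+\kappa r(q)+2b\,\one[r(p)>\tau]$. We also have $\av x\le\kappa\delta$. The left side of Balance is therefore at most
\[
1+2b\,\theta(\tau)+\kappa\bigl[r(q)-(r(q)-\tau)_++(1-r(q))_+\bigr]\le 1+2b\,\theta(\tau)+\kappa\tau.
\]

\emph{The threshold.} It suffices to find $\tau\ge1$ with $\kappa(\tau-1)+2b\,\theta(\tau)\le g$. Suppose there is none. Then $b>0$ and $\theta(\tau)>(g-\kappa(\tau-1))/(2b)$ for all $\tau\ge1$. In particular,
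\[
\theta(1)>\frac g{2b},
\qquad
\delta=\int_1^\infty\theta(\tau)\,d\tau>\frac{g^2}{4\kappa b}.
\]
Since $\av{(1-r)_+^2}=\delta\av{\nu(1-r)}=\delta(1-b)$, Cauchy--Schwarz gives $\delta^2\le(1-\theta(1))\,\delta\,(1-b)$. Combining these inequalities,
\[
\frac{g^2}{4\kappa}<b\delta\le\Bigl(b-\frac g2\Bigr)(1-b)\le\frac14\Bigl(1-\frac g2\Bigr)^2.
\]
This is a contradiction, because $g$ was chosen so that $g/\sqrt\kappa=1-g/2$.
\end{proof}

\noindent\textbf{Proof of the ratios in Theorem~\ref{thm:main} for $z=1$ and in Theorem~\ref{thm:facilities}.}
Fix any feasible set $O$ of at most $k$ centers, and partition $P$ by the nearest center in $O$. A part $C$ with center $o$ contributes $w(C)\av r$ to $\cost(P,O)$.

If $f(q)=q$, then Lemma~\ref{lem:median} applies with $\kappa=1$, so $g=2/3$. Theorem~\ref{thm:cert} gives $\E[\cost(P,S_k)]\le\frac83\cost(P,O)$.

If $f(q)$ is a nearest facility and $O\subseteq F$, then $d(q,f(q))\le r(q)$. The lemma applies with $\kappa=2$, so $g=2\sqrt2-2$ and the ratio is $1+2\sqrt2$. In both cases, taking the infimum over $O$ finishes the proof. \qed

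\section{Guarantees for \texorpdfstring{$k$}{k}-Means}\label{sec:means}

Now let $z=2$ and $f(q)=q$. As before, fix $C$ and $o$ and write $r(p)=d(p,o)$, so that $c_q(p)\le(r(p)+r(q))^2$. Squared distances satisfy the triangle inequality only up to a factor of $2$, which leads us to take $\gamma=2$.

\begin{lemma}\label{lem:means}
The set $C$ has a certificate with $\gamma=2$ and value $9\av{r^2}$.
\end{lemma}

\begin{proof}
If $r$ vanishes on $C$, take $x=h=0$ and $\nu=1$. Otherwise, scale so that $\av{r^2}=1$. Call $p$ \emph{far} if $r(p)>\sqrt2$, and \emph{near} otherwise. Define $\theta$, $\phi$ and $b\ge0$ by
\[
\theta=\av{\one_{\rm far}},\qquad
2\phi=\av{r^2\one_{\rm far}},\qquad
(1-\theta)\,b^2=\av{r^2\one_{\rm near}}=1-2\phi.
\]
Thus $\theta\le\phi\le1/2$, and $b$ is the root mean square of $r$ over the near points. Put
\[
T=\sqrt2+b,\qquad Y=\av{(r+b)^2\one_{\rm far}},\qquad G(t)=(1+\theta)(t+b)^2+2Y.
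\]
Far points satisfy $(r+b)^2\le r^2T^2/2$, so $Y\le\phi T^2$. By Minkowski's inequality,
\begin{equation}\label{eq:mink}
\av{(r+t)^2\one_{\rm near}}\le(1-\theta)(b+t)^2\qquad\text{for all }t\ge0.
\end{equation}

\emph{Two numerical bounds.} From $(1-\phi)b^2\le1-2\phi$ we get $b\le1$ and $\phi\le(1-b^2)/(2-b^2)$. Therefore
\begin{equation}\label{eq:num1}
G(\sqrt2)\le(1+3\phi)T^2\le\frac{(5-4b^2)(\sqrt2+b)}{\sqrt2-b}\le9,
\end{equation}
where the last step uses the identity
\[
9(\sqrt2-b)-(5-4b^2)(\sqrt2+b)=4\bigl(b-1/\sqrt2\bigr)^2\bigl(b+2\sqrt2\bigr).
\]
Next, $2-b^2\ge2\sqrt{1-b^2}$ gives $\phi b\le\frac12b\sqrt{1-b^2}\le\frac14$. With $s=2-b^2$ we also have $\phi b^2\le3-s-2/s\le3-2\sqrt2$. Consequently,
\begin{equation}\label{eq:num2}
\begin{aligned}
4\phi T^2+4(1+\theta)b^2&\le4\bigl[b^2+\phi(2-b^2)+3\phi b^2+2\sqrt2\,\phi b\bigr]\\
&\le4\bigl[1+3(3-2\sqrt2)+\sqrt2/2\bigr]=40-22\sqrt2<9.
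\end{aligned}
\end{equation}

\emph{The certificate.} Let
\[
x=(G(r)-9)_+,\qquad
Z=\av{(9-G(r))\one_{\rm near}},\qquad
\nu=\frac{(9-G(r))\one_{\rm near}}{Z},\qquad
h=2(r+b)^2.
\]
By \eqref{eq:num1}, near points have $G(r)\le9$ and $x=0$, while far points have $x\le G(r)-G(\sqrt2)$. Hence
\[
\av x\le(1+\theta)(Y-\theta T^2)\le(1+\theta)(\phi-\theta)T^2\le(1-\theta)\,\phi T^2,
\]
where the last step uses $\phi\le1/2$. On the other hand, \eqref{eq:mink} with $t=b$ and then \eqref{eq:num2} give
\begin{equation}\label{eq:Z}
Z\ge(1-\theta)\bigl[9-2\phi T^2-4(1+\theta)b^2\bigr]>2(1-\theta)\,\phi T^2\ge2\av x.
\end{equation}
In particular $Z>0$. So $\nu$ is nonnegative, has $\av\nu=1$, and has support disjoint from that of $x$.

On the near points, $\nu$ is a decreasing function of $r$. Chebyshev's association inequality gives $\av{\nu r^2}\le b^2$, and thus
\begin{equation}\label{eq:minknu}
\av{\nu\,(r+t)^2}\le(b+t)^2\qquad\text{for all }t\ge0.
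\end{equation}

\emph{Comparison.} A regular $v$ satisfies $v(p)\le2v(p')+2(r(p)+r(p'))^2$. Average over $p'$ with density $\nu$ and apply \eqref{eq:minknu}.

\emph{Balance.} For a near point $p$ we have $\hat c_q(p)\le(r(p)+r(q))^2$. For a far point $p$, both possible values of $\hat c_q(p)$ are at most $2(r(q)+b)^2+2(r(p)+b)^2$, by \eqref{eq:minknu}. Averaging over $p$ and using \eqref{eq:mink} gives $\av{\hat c_q}\le G(r(q))$.

If $q$ is far, then $\nu(q)=0$ and $G(r(q))-x(q)\le9$. If $q$ is near, then \eqref{eq:Z} gives $2\av x\nu(q)\le9-G(r(q))$. In both cases Balance holds with $A=9$.
\end{proof}

\noindent\textbf{Proof of the ratio in Theorem~\ref{thm:main} for $z=2$.}
Partition $P$ by the nearest center of any $O\subseteq X$ with $|O|\le k$. Lemma~\ref{lem:means} and Theorem~\ref{thm:cert} give $\E[\cost(P,S_k)]\le9\cost(P,O)$. \qed

\paragraph{Remark.}
No analysis of \Eig{} can give ratios below $5/2$ and $13/2$. Take a star with center $o\notin P$, with $2^zN$ inner leaves at distance $1/2$ and $N$ outer leaves at distance $1$, all of unit weight. Join every inner leaf to one more input point $s$ by an edge of length $3/2$. As $w(s)\to\infty$, the first draw is $s$ with probability tending to $1$. After that draw, inner leaves save nothing from outer leaves. The inner and outer blocks of $K$ have spectral radii $N+1$ and $N+2$ for $z=1$, and $5N+1$ and $5N+4$ for $z=2$. So the second draw is an outer leaf, and the cost is $5N-2$ or $13N-4$. The solution $\{s,o\}$ costs $2N$.

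\subsection{Running on a Coreset}

Since \Eig{} outputs input points, it queries only solutions that the metric coreset of \cite{PSS26} preserves directly. No lifting step is needed.

\begin{lemma}[{\cite[Lemma 4.2]{PSS26}}]\label{lem:pss}
For $k$-means on an unweighted set $P$ in a finite metric $X$, iterated sensitivity sampling yields a weighted set $\Omega\subseteq P$ of size $\tilde O(k\eps^{-2})$. With constant probability, $\cost(\Omega,S)\in(1\pm\eps)\cost(P,S)$ holds for all $k$-subsets $S$ of $\Omega$ and for some optimal solution $S=O\subseteq X$.
\end{lemma}

\begin{corollary}\label{cor:coreset}
In the setting of Lemma~\ref{lem:pss}, with rational data and $\eps\le1/2$, one can find $k$ input points of cost at most $(9+O(\eps))\OPT_k$ with constant probability. After $\Omega$ is built, the expected running time is polynomial in $k$, $1/\eps$ and the bit length of its weights and distances.
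\end{corollary}

\begin{proof}
Condition on the event in Lemma~\ref{lem:pss}. Run the algorithm of Theorem~\ref{thm:main} on $\Omega$ independently $O(1/\eps)$ times. Keep the solution $S$ that is cheapest on $\Omega$, padded to $k$ points of $\Omega$ if necessary. By Markov's inequality, $\cost(\Omega,S)\le(9+O(\eps))\cost(\Omega,O)$ with probability at least $0.99$. The lemma transfers both costs to $P$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

We reduce from vertex cover in cubic graphs, which is NP-hard to approximate within some constant factor greater than $1$ \cite{AK00}. Each intended cluster has points at two slightly different distances from its center. To achieve ratio $2^z$, an algorithm must pick mostly the closer points, and these reveal a vertex cover.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $(V,E)$ be a cubic graph on $m$ vertices, so $|E|=3m/2$. Let $s\ge m/2$ be the size of a minimum vertex cover; the reduction tries every value of $s$. Fix an integer $L\ge4$, and put $g=1/L$, $k=s+1$ and $N=9k$.

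The metric $X$ is the shortest-path metric of the following bipartite graph. One side holds the non-input points: a hub, and a site $o_u$ for each $u\in V$. The other side is $P$, with unit weights.
\begin{itemize}
\item Each $u\in V$ has $LN$ \emph{vertex points}. Each is joined to $o_u$ with length $1-g$ and to the hub with length $1-g/2$.
\item Each $uu'\in E$ has $N$ \emph{edge points}. Each is joined to $o_u$ and to $o_{u'}$ with length $1$.
\end{itemize}
Input points with no common neighbor are at distance at least $4(1-g)\ge3$. Let $a=(2-2g)^z$ and $b=(2-g)^z$. For $z\in\{1,2\}$ we have $1\le L(b-a)\le4$, $2^z-b\le4g$ and $3^z-b\ge1$.

Opening the hub and the sites of a minimum vertex cover shows that
\begin{equation}\label{eq:yes}
\frac{2^z\OPT_k}{N}\le\Lambda:=Lsa+L(m-s)b+2^z|E|,
\qquad
\frac{\OPT_k}{N}\le2Lm.
\end{equation}

Now consider any $S\subseteq P$ with $|S|\le k$. Let $U\subseteq V$ and $D\subseteq E$ be the vertices and edges that have a point in $S$, so $|U|+|D|\le s+1$. Let $j$ be the number of edges that meet neither $U$ nor an endpoint of an edge in $D$. Taking $U$, the endpoints of $D$, and one endpoint of each of these $j$ edges gives a vertex cover of size at most
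\[
|U|+2|D|+j\le s+2+(s-|U|)+j.
\]

Consider the input points outside $S$. A vertex point of $u$ pays at least $a$, and at least $b$ if $u\notin U$. An edge point pays at least $b$, and at least $3^z$ if its edge is one of the $j$ edges above. Excluding the points of $S$ lowers the sum of these bounds by at most $9k=N$. Since $s-|U|\ge-1$, we obtain
\[
\frac{\cost(P,S)}N-\Lambda\ \ge\ L(b-a)(s-|U|)-(2^z-b)|E|+j-1\ \ge\ (s-|U|)+j-6gm-4.
\]

Set $c=g^2$, and suppose that $\E[\cost(P,S)]\le(2^z+c)\OPT_k$. By \eqref{eq:yes}, the left side above has expectation at most $2gm$. The vertex cover then has expected size at most $s+8gm+6\le(1+16g)s+6$. Its size is always at least $s$, so by Markov's inequality it is at most $(1+32g)s+12$ with probability at least $1/2$. Graphs of bounded size can be solved exactly. For a sufficiently large constant $L$, the hardness result of \cite{AK00} now implies $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.
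\end{proof}

\appendix

\section{Analysis of Eigenvector Sampling}\label{app:proof}

Let $v_t$ be the cost vector after $t$ draws, and let $\lambda_t$ be the spectral radius of the corresponding matrix $K$. By (P2), $\lambda_0\ge\lambda_1\ge\cdots\ge0$. When we analyze a single step, we condition on the past. We then write $v,\lambda,y$ for the current values and $v',\lambda'$ for the values after the draw. Since $v(p)-v'(p)=(v(p)-c_q(p))_+$ when $q$ is drawn,
\begin{equation}\label{eq:key}
\E\bigl[w(p)(v(p)-v'(p))\bigr]=(Ky)(p)=\lambda\,y(p)\qquad\text{for every }p\in P.
\end{equation}

\paragraph{Proof roadmap.}
We give each part $C$ a potential. It starts at no more than $w(C)A$ and does not increase in expectation. It always dominates the cost of $C$ plus $\lambda_t(N_t-1)$, where $N_t$ counts the draws from $C$. Summing over the parts at time $k$ proves the theorem. We begin with the part of the potential used while $C$ is uncovered.

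\subsection{Uncovered Clusters}

Fix $C$ and a certificate $(\gamma,x,\nu,h)$ of value $A$. Given a price $\lambda\ge0$, let $\psi=\lambda/w(C)$ and define, on $C$,
\[
\mu=\min\{1,x/\psi\},\qquad u=1-\mu+\gamma\av\mu\,\nu,\qquad B=A-\av{\mu h}.
\]
For $\psi=0$ we set $\mu=\one[x>0]$. Note that $u\ge0$ and $1\le\av u\le\gamma$. Define
\begin{equation}\label{eq:psi}
\Psi_\lambda(v)\ =\ A-\bigl\langle\mu\cdot(\gamma\av{\nu v}+h-v)\bigr\rangle\ =\ B+\av{(1-u)\,v}.
\end{equation}

\begin{claim}\label{clm:mono}
If $v$ is regular and $0\le\lambda'\le\lambda$, then $\Psi_{\lambda'}(v)\le\Psi_\lambda(v)\le A$.
\end{claim}

\begin{proof}
The function $\mu$ vanishes where $x$ does. Elsewhere, $\gamma\av{\nu v}+h-v\ge0$ by Comparison. Lowering the price can only increase $\mu$, so both inequalities follow from the first form in \eqref{eq:psi}.
\end{proof}

\begin{claim}\label{clm:column}
If $q\in C$ and $u(q)>0$, then $\av{u\,c_q}\le B+\psi\,(1-u(q))$.
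\end{claim}

\begin{proof}
The vector $c_q$ is regular, so Comparison gives $c_q\le\hat c_q$ on $C$. Hence
\[
\av{u\,c_q}+\av{\mu h}=\bigl\langle(1-\mu)c_q+\mu\,(\gamma\av{\nu c_q}+h)\bigr\rangle\le\av{\hat c_q}.
\]
If $\mu(q)=1$, then $x(q)>0$, so $\nu(q)=0$ and $u(q)=0$. Our assumption therefore forces $\mu(q)<1$, which means that $\psi\mu(q)=x(q)$. Also $\psi\av\mu\le\av x$. It follows that
\[
\psi\,(u(q)-1)\le-x(q)+\gamma\av x\nu(q).
\]
Add the two displayed inequalities and apply Balance.
\end{proof}

The next claim is where we need $\lambda$ to be the \emph{largest} eigenvalue.

\begin{claim}\label{clm:spectral}
Let $K$ be the matrix built from $v$. If $\lambda\ge\rho(K)$, then $\av{uv}\le B+\psi$. Equivalently, $\av v-\psi\le\Psi_\lambda(v)$.
\end{claim}

\begin{proof}
Suppose that $\av{uv}>B+\psi$. Extend $u$ by zero outside $C$. For every $q$ with $u(q)>0$, Claim~\ref{clm:column} gives
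\[
(K^\top u)(q)\ \ge\ w(C)\bigl(\av{uv}-\av{u\,c_q}\bigr)\ >\ w(C)\,\psi\,u(q)\ =\ \lambda\,u(q).
\]
For all other $q$ we have $(K^\top u)(q)\ge0=u(q)$. Thus $K^\top u\ge tu$ for some $t>\lambda$. Since $u$ is nonnegative and nonzero, (P3) gives $\rho(K)>\lambda$, a contradiction.
\end{proof}

\begin{claim}\label{clm:first}
Let $\lambda\ge\rho(K)$, let $q\in C$, and let $v'=\min\{v,c_q\}$. Then $\av{v'}\le\Psi_\lambda(v')+\psi\,(1-u(q))$.
\end{claim}

\begin{proof}
By \eqref{eq:psi}, we must show that $\av{uv'}\le B+\psi(1-u(q))$. If $u(q)>0$, this follows from $v'\le c_q$ and Claim~\ref{clm:column}. If $u(q)=0$, it follows from $v'\le v$ and Claim~\ref{clm:spectral}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cert}}

Fix a part $C$. Let $N_t$ be the number of indices $i\le t$ with $q_i\in C$, and define
\[
\Phi_t(C)=\begin{cases}
w(C)\,\Psi_{\lambda_t}(v_t)&\text{if }N_t=0,\\
w(C)\av{v_t}+\lambda_t\,(N_t-1)&\text{if }N_t\ge1.
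\end{cases}
\]
By Claim~\ref{clm:mono}, $\Phi_0(C)\le w(C)A$. We show that $\Phi_t(C)$ is a supermartingale.

\paragraph{Covered clusters.}
Suppose $N_t\ge1$. Since $\lambda'\le\lambda$,
\[
\Phi_{t+1}(C)\le w(C)\av{v'}+\lambda\,(N_{t+1}-1).
\]
By \eqref{eq:key}, the first term has expectation $w(C)\av v-\lambda y(C)$. The second has expectation $\lambda(N_t-1)+\lambda y(C)$. Their sum is $\Phi_t(C)$.

\paragraph{Uncovered clusters.}
Suppose $N_t=0$. Let $u$ be defined by the current price $\lambda$, and let $q$ be the point drawn. Then
\[
\Phi_{t+1}(C)\le w(C)\,\Psi_\lambda(v')+\lambda\,(1-u(q))\,\one[q\in C].
\]
For $q\notin C$ this is Claim~\ref{clm:mono}, and for $q\in C$ it is Claim~\ref{clm:first}. The function $\Psi_\lambda$ is affine, so \eqref{eq:key} and \eqref{eq:psi} give
\[
\E\bigl[w(C)\,\Psi_\lambda(v')\bigr]=w(C)\,\Psi_\lambda(v)-\lambda\sum_{p\in C}(1-u(p))\,y(p).
\]
The other term has expectation $\lambda\sum_{p\in C}(1-u(p))\,y(p)$. The two sums cancel, and $\E[\Phi_{t+1}(C)]\le\Phi_t(C)$.

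\paragraph{Summing over the parts.}
At time $k$, every part satisfies
\[
\Phi_k(C)\ge\cost(C,S_k)+\lambda_k\,(N_k-1).
\]
This holds by definition if $N_k\ge1$, and by Claim~\ref{clm:spectral} if $N_k=0$. The numbers $N_k-1$ sum to $k-\ell\ge0$ over the $\ell$ parts. Therefore
\[
\E[\cost(P,S_k)]\le\sum_{i=1}^\ell\E[\Phi_k(C_i)]\le\sum_{i=1}^\ell\Phi_0(C_i)\le\sum_{i=1}^\ell w(C_i)A_i,
\]
which proves the theorem. \qed

\subsection{Polynomial-Time Implementation}

Eigenvectors may be irrational, so we explain how to work with finite precision. Let $w_{\min}$ be the smallest weight. Let $d_{\min}$ be the smallest positive distance within $P$, or within $P\cup F$ for Theorem~\ref{thm:facilities}. For rational $\eps\in(0,1)$, set
\[
\eta=\frac{\eps\,w_{\min}^2\,(d_{\min}/2)^z}{2n\,w(P)}.
\]

In each step, let $\lambda$ be the least multiple of $\eta$ that exceeds $\rho(K)$. By (P1) and (P3), $\rho(K)\ge t$ holds exactly when some probability vector $y$ satisfies $Ky\ge ty$. So binary search and linear programming find $\lambda$. One more linear program finds a probability vector $y$ with
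\[
(\lambda-\eta)\,y\le Ky\le\lambda y.
\]
This program is feasible by (P1). All numbers have polynomial bit length, and we can sample from $y$ exactly in expected polynomial time.

The prices are still nonincreasing and at least $\rho(K)$, so Claims~\ref{clm:mono}--\ref{clm:first} apply as before. The only change is that \eqref{eq:key} holds up to an additive error $\eta\,y(p)$. Our certificates have $\av u\le\gamma\le2$, so $|1-u(p)|\le2w(P)/w_{\min}$. Each step therefore raises the expected total potential by at most $2\eta\,w(P)/w_{\min}$. Over at most $n$ steps, the error is at most $\eps\,w_{\min}(d_{\min}/2)^z$.

It remains to compare this error with the optimum. If $k<n$, two input points share a center, so the optimum is at least $w_{\min}(d_{\min}/2)^z$. With prescribed facilities, the same bound holds whenever $P\not\subseteq F$. In both cases the ratio increases by at most $\eps$.

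In the remaining case, $k=n$ and $f$ is the identity. While some point has positive cost, a diagonal entry of $K$ exceeds $\eta$, so $\lambda>\eta$. The constraint $(\lambda-\eta)y\le Ky$ then forces $y(p)=0$ whenever $v(p)=0$. No point is drawn twice, and $S_n=P$ has cost zero. This completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:facilities}.

\end{document}
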